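\documentclass[a4paper,12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{asmpR}{Assumption~R}
\newtheorem*{asmpS}{Assumption~S}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of Fisher consistency for a linear personalized minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimum clinically important difference (MCID) is the level that a clinical measurement must reach before patients tend to report a benefit. Wu and Martin (2022) estimate a personalized MCID through a working binary quantile regression model. Their main theorem identifies the limit of the risk minimizer as the model's scale vanishes, and shows that, under symmetry, this limit is the true MCID. Here we give a short proof. It rests on one identity: the loss of the working model is a weighted hinge loss with a random margin. Convexity and a uniform approximation by the limiting risk can be read off from this identity, and a single reflection gives both the asymptotic and the exact consistency claims. We also spell out the conditions implicit in the original statement.
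\end{abstract}

\section{Introduction}
\label{S:intro}

A treatment can shift a clinical measurement by an amount that a trial detects but a patient does not. \citet{jaeschke1989} introduced the {\em minimum clinically important difference} (MCID) to describe how large the shift must be before patients notice it. \citet{hedayat2015} turned this into a classification problem and allowed the threshold to depend on a patient's covariates.

The misclassification loss is discontinuous, so in practice it is replaced by a surrogate. One must then check {\em Fisher consistency}, i.e., that the surrogate risk is still minimized at the MCID. Familiar convex surrogates can fail this test, which led \citet{hedayat2015} and \citet{zhou2021} to non-convex ones. \citet{wu2022} instead used the negative log-likelihood of a {\em binary quantile regression} (BQR) model \citep{manski1985, benoit2012}, whose generalized posterior is easy to sample from. Their Proposition~1 justifies this choice.

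Their proof, the only one we know of, is a long computation. It splits the risk into four double integrals with moving limits, differentiates each, and cancels the boundary terms. A second round of differentiation, which is only sketched, gives convexity. A limit is then taken in the first-order condition, and the two consistency claims are checked separately. This raises a question: {\em what feature of the BQR loss makes the result true?}

The answer is that the BQR loss is an average of shifted hinge losses. Averaging a hinge over shifts is a well-known way to construct a smooth loss \citep{chen1996, wang2023}; our observation is that the BQR loss already has this form, with the model's scale as the bandwidth. The other ingredients also have precedents. Convexity of negative log-likelihoods in binary response models with log-concave errors is due to \citet{pratt1981}, and \citet{tambwekar2021} bound the slope and curvature of the BQR loss itself. \citet{hedayat2015} treat their surrogate by uniform convergence of risks, and \citet[][Lemma~2]{zhou2021} obtain exact consistency of theirs under symmetry. The proof below invokes none of these results.

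Section~\ref{S:background} fixes the notation. Section~\ref{S:hinge} derives the hinge representation and states the result. Section~\ref{S:examples} gives two examples concerning its hypotheses, and Section~\ref{S:discuss} concludes. The complete proof consists of Section~\ref{SS:margin} and Appendix~\ref{S:proof}.

\section{Background}
\label{S:background}

\subsection{Problem formulation}

Let $X \in \RR$ be a diagnostic measure, $Y \in \{-1,+1\}$ the outcome reported by the patient, and $Z \in \RR^q$ a covariate vector, which may include an intercept. Put $\varpi = \prob(Y=+1) \in (0,1)$. Write $Q_y$ for the distribution of $Z$ given $Y=y$, and $\psi_{y,z}$ for the density of $X$ given $(Y,Z)=(y,z)$. A linear personalized threshold $\beta^\top z$ is judged by the margin
\[ M_\beta = Y(X - \beta^\top Z), \]
which is negative when the threshold misclassifies the patient. The MCID considered here minimizes the sum of the two class-specific misclassification rates.

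\subsection{Loss function smoothing}

The BQR working model has a skewness $\tau \in (0,1)$ and a scale $\eta > 0$. It assigns the outcome $Y=+1$ the probability $G_\tau\{(X - \beta^\top Z)/\eta\}$, where
\[ G_w(s) = \begin{cases} (1-w) e^{ws} & \text{if $s \leq 0$} \\ 1 - w e^{-(1-w)s} & \text{if $s > 0$} \end{cases} \]
is an asymmetric Laplace distribution function, denoted $F_{1-w}$ by Wu and Martin. Let $W=\tau$ if $Y=+1$ and $W = 1-\tau$ if $Y=-1$. Since $1 - G_\tau(s) = G_{1-\tau}(-s)$, the working probability of the observed outcome is $G_W(M_\beta/\eta)$. So, after dropping a term free of $\beta$, the BQR risk is
\[ R_\eta(\beta) = \E\{ -\log G_W(M_\beta/\eta) \}. \]

\section{Binary quantile regression and the hinge loss}
\label{S:hinge}

\subsection{Smooth loss via a random margin}
\label{SS:margin}

Write $s_+ = \max(s,0)$. From the definition of $G_w$,
\begin{equation}
\label{eq:S}
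(\log G_w)'(s) = w \, S_w(s), \quad \text{where} \quad S_w(s) = \frac{1-w}{e^{(1-w)s_+} - w}.
\end{equation}
The function $S_w$ equals 1 on $(-\infty,0]$ and then decreases continuously to 0, so it is the survival function of a positive random variable $V_w$. Integrating \eqref{eq:S} from $s$ to $\infty$ gives
\begin{equation}
\label{eq:key}
-\log G_w(s) = w \int_s^\infty \prob(V_w > u) \, du = w \, \E (V_w - s)_+, \quad s \in \RR.
\end{equation}
Take $V_\tau$ and $V_{1-\tau}$ independent of the data, and set $V=V_W$. By \eqref{eq:key}, $\eta R_\eta$ equals
\begin{equation}
\label{eq:H}
H_\eta(\beta) := \E\{ W (\eta V - M_\beta)_+ \},
\end{equation}
an expression that also makes sense at $\eta=0$. Since $M_\beta$ is affine in $\beta$, each $H_\eta$ is convex. Since $a_+ \leq (a+v)_+ \leq a_+ + v$ for $v \geq 0$,
\begin{equation}
\label{eq:sandwich}
H_0 \leq H_\eta \leq H_0 + c\eta \quad \text{on all of $\RR^q$},
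\end{equation}
where $c = \E(WV)$ is finite by \eqref{eq:key} at $s=0$.

\subsection{Fisher consistency}
\label{SS:fisher}

We first record what is presupposed in differentiating the risk and in speaking of ``the'' minimizer, as Wu and Martin do.

\begin{asmpR}
The risk $R_\eta$ is finite on $\RR^q$, and $\prob(Y h^\top Z > 0) > 0$ for every $h \neq 0$.
\end{asmpR}

By \eqref{eq:sandwich}, finiteness does not depend on $\eta$, and it holds if $X$ and $Z$ are integrable. The second part is a population form of the overlap condition of \citet{silvapulle1981} and \citet{albert1984}. It costs no generality: if it fails at $h$, then $M_{\beta+h} \geq M_\beta$ almost surely, so $R_\eta(\beta+h) \leq R_\eta(\beta)$ for all $\beta$, and $R_\eta$ cannot have a unique minimizer.

The symmetry condition is Wu and Martin's, written in regression form.

\begin{asmpS}
$X = a_Y^\top Z + \eps$, where $a_{+1} > a_{-1}$ coordinatewise, $\eps$ is independent of $(Y,Z)$, and $\eps$ has an even density $\psi$ that is strictly decreasing on $(0,\infty)$.
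\end{asmpS}

The target is then $\beta^\star = \frac12(a_{+1} + a_{-1})$, the MCID coefficient in \citet[][Lemma~1]{zhou2021}. Parts (a)--(c) below are the three claims of \citet[][Proposition~1]{wu2022}, with statements on existence and uniqueness added.

\begin{prop}
\label{prop:main}
Under Assumption~R, each $R_\eta$ has a minimizer and the equation
\begin{equation}
\label{eq:limit}
\tau \varpi \int z \int_{-\infty}^{\beta^\top z} \psi_{+1,z}(x) \, dx \, Q_{+1}(dz) = (1-\tau)(1-\varpi) \int z \int_{\beta^\top z}^\infty \psi_{-1,z}(x) \, dx \, Q_{-1}(dz)
\end{equation}
has a solution. Both are unique if the densities $\psi_{y,z}$ are positive almost everywhere. Unique or not, any minimizers $\beta_\eta$ of $R_\eta$ have the following properties.
\begin{itemize}
\item[\rm (a)] As $\eta \to 0$, the distance from $\beta_\eta$ to the solution set of \eqref{eq:limit} tends to 0. In particular, if the solution is unique, then $\beta_\eta$ converges to it.
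\item[\rm (b)] If Assumption~S holds, $Y$ is independent of $Z$, and $\tau = 1-\varpi$, then $\beta_\eta \to \beta^\star$.
\item[\rm (c)] If, in addition, $\varpi = \frac12$, then $\beta_\eta = \beta^\star$ for every $\eta > 0$.
\end{itemize}
\end{prop}

\begin{proof}
The argument from \eqref{eq:H} and \eqref{eq:sandwich} is in Appendix~\ref{S:proof}.
\end{proof}

Two conventions of the original are made explicit here. First, Wu and Martin write the outer integrals in \eqref{eq:limit} with a bare $dz$, suppressing the covariate distribution. Second, their proof takes the joint density of $(X,Y)$, given $Z=z$, to be $\varpi \psi_{+1,z}$ and $(1-\varpi)\psi_{-1,z}$, which says that $Y$ is independent of $Z$. We do not need independence for (a), while (b) and (c) can fail without it; see Example~\ref{ex:dependent}.

Wu and Martin also remark, in a footnote, that $\psi$ need only be even. Of Assumption~S, our proof needs only the regression form with an even $\psi$ to show that $\beta^\star$ solves \eqref{eq:limit} in case (b) and minimizes every $R_\eta$ in case (c). So, for any even $\psi$, (b) holds if the solution is unique and (c) holds if the minimizer is unique. Example~\ref{ex:gap} shows what can happen when the solution is not unique.

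\section{Examples}
\label{S:examples}

Both examples satisfy Assumption~R. Neither is used in the proof.

\begin{ex}
\label{ex:dependent}
Let $Z$ be uniform on the two standard basis vectors $e_1,e_2$ of $\RR^2$, with
\[ \prob(Y=+1 \mid Z=e_1) = \tfrac34, \quad \prob(Y=+1 \mid Z=e_2) = \tfrac14, \quad (X \mid Y,Z) \sim {\sf N}(Y,1). \]
Then $\varpi=\frac12$, and Assumption~S holds with $a_{\pm 1} = \pm(1,1)^\top$ and $\beta^\star=0$. For $\tau=\frac12$, the first coordinate of \eqref{eq:limit} reads $3\Phi(b-1) = \Phi(-b-1)$, where $b = \beta^\top e_1$ and $\Phi$ is the standard normal distribution function. This fails at $b=0$. By part (a), $\beta_\eta$ converges to a point other than $\beta^\star$, so independence cannot be dropped from (b) or (c).
\end{ex}

\begin{ex}
\label{ex:gap}
Let $Z \equiv 1$, $\tau = 1-\varpi$, and $X = 2Y + \eps$, with $\eps$ uniform on $(-1,1)$ and independent of $Y$. Here $\psi$ is even and $\beta^\star=0$, but every point of $[-1,1]$ solves \eqref{eq:limit}. Appendix~\ref{S:more} shows that $\beta_\eta \to 1-2\tau$, which differs from $\beta^\star$ unless $\varpi=\frac12$.
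\end{ex}

\section{Conclusion}
\label{S:discuss}

Up to the factor $\eta$, the BQR risk is a weighted hinge risk that demands a random margin $\eta V$. This one fact replaces the four-term decomposition, the Hessian computation, and the limiting argument for the first-order condition. It also explains why the balanced case is special. The choice $\tau=1-\varpi$ gives the two classes equal total weight, and that is enough in the limit, where the margins vanish. When $\tau=\frac12$, the two classes also have the same margin distribution, so no limit is needed.

\appendix

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{S:proof}

The functions $H_\eta$, $\eta \geq 0$, are finite and convex, hence continuous. For $\eta>0$, $H_\eta$ and $R_\eta$ have the same minimizers.

\medskip
\noindent{\em The equation.} Since $\prob(M_\beta=0)=0$,
\[ \nabla H_0(\beta) = \E\bigl( W Y Z \, 1_{\{M_\beta < 0\}} \bigr). \]
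Differentiation under the expectation is valid because the integrand is convex: along any line, its difference quotients with step $0<|t| \leq 1$ lie between the integrable ones with steps $\pm 1$. The gradient is the left side of \eqref{eq:limit} minus the right side. Hence the solutions of \eqref{eq:limit} are exactly the minimizers of $H_0$.

\medskip
\noindent{\em Existence and convergence.} If $\|b_n\| \to \infty$ and $b_n/\|b_n\| \to h$, then $-M_{b_n} \to \infty$ on the event $\{Y h^\top Z > 0\}$, so $H_0(b_n) \to \infty$ by Fatou's lemma. Therefore $H_0$ has compact sublevel sets, and so does $H_\eta \geq H_0$. Thus $H_\eta$ has a minimizer $\beta_\eta$ for each $\eta \geq 0$. By \eqref{eq:sandwich},
\[ H_0(\beta_\eta) \leq H_\eta(\beta_\eta) \leq H_\eta(\beta_0) \leq \min H_0 + c \eta. \]
So $\beta_\eta$ stays bounded as $\eta \to 0$, and all its limit points minimize $H_0$. This proves (a).

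\medskip
\noindent{\em Uniqueness.} The identity $(a+b)_+ + (a-b)_+ - 2a_+ = (|b|-|a|)_+$ gives
\[ H_\eta(\beta+h) + H_\eta(\beta-h) - 2H_\eta(\beta) = \E\bigl\{ W \bigl( |h^\top Z| - |\eta V - M_\beta| \bigr)_+ \bigr\}. \]
Let $h \neq 0$, so that $\prob(h^\top Z \neq 0)>0$. If the $\psi_{y,z}$ are positive almost everywhere, then so is the density of $\eta V - M_\beta$ given $(Y,Z,V)$, and the right side is positive. In that case each $H_\eta$, $\eta \geq 0$, is strictly convex and has only one minimizer.

\medskip
\noindent{\em Reflection.} Assume the conditions in (b), and put
\[ N = M_{\beta^\star} = \tfrac12 (a_{+1} - a_{-1})^\top Z + Y\eps. \]
Since $\psi$ is even, $Y\eps$ is independent of $(Y,Z)$. As $Z$ is independent of $Y$, so is the pair $(N,Z)$. Now $M_{\beta^\star + h} = N - Y h^\top Z$ and $\tau\varpi = (1-\tau)(1-\varpi)$, so conditioning on $Y$ gives
\begin{equation}
\label{eq:even}
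H_\eta(\beta^\star + h) = \tau\varpi \bigl\{ \E(\eta V_\tau - N + h^\top Z)_+ + \E(\eta V_{1-\tau} - N - h^\top Z)_+ \bigr\}.
\end{equation}
If $\eta=0$ or $\tau=\frac12$, then replacing $h$ by $-h$ swaps the two terms. An even convex function is minimized at 0, so in either case $\beta^\star$ minimizes $H_\eta$. It is the only minimizer, because strict monotonicity makes $\psi$ positive away from 0. The case $\eta=0$, together with (a), proves (b). The case $\tau=\frac12$ proves (c). \qed

\subsection{Additional details for Example~\ref{ex:gap}}
\label{S:more}

Here \eqref{eq:even} holds with $N$ uniform on $(1,3)$. For $\eta>0$ and $|\theta|<1$, it gives
\[ H_\eta'(\theta) = \tau\varpi \Bigl\{ \E \, S_\tau\Bigl( \frac{N-\theta}{\eta} \Bigr) - \E \, S_{1-\tau}\Bigl( \frac{N+\theta}{\eta} \Bigr) \Bigr\}. \]
By \eqref{eq:S}, $1-w \leq e^{(1-w)s} S_w(s) \leq 1$ for $s \geq 0$. Integrating over $N$ shows that, as $\eta \to 0$, the two expectations are within constant factors of
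\[ \eta \, e^{-(1-\tau)(1-\theta)/\eta} \quad \text{and} \quad \eta \, e^{-\tau(1+\theta)/\eta}, \]
respectively. The ratio of these is $\exp[\{\theta - (1-2\tau)\}/\eta]$. So, for each fixed $\theta \neq 1-2\tau$ in $(-1,1)$ and all small $\eta$, the derivative $H_\eta'(\theta)$ has the sign of $\theta-(1-2\tau)$. By convexity, $\beta_\eta \to 1-2\tau$.

\end{document}
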